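# A tight lower bound for symmetric methods on two-easy-block structured conic programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

In $k$ iterations, the block-decomposition method of Monteiro, Ortiz and Svaiter estimates the optimal value of a conic program with two easy blocks to within $O(D_1D_2/k)$. Here $D_1$ and $D_2$ bound the distances from the starting point to a primal and a dual solution. We show that no *symmetric method* of fixed order has a better dimension-free guarantee, apart from a constant factor. Such a method operates on the entire data. In each round it applies arbitrary entrywise functions and then an unlimited amount of exact linear algebra, but it cannot single out an index by its name. Exact interior-point and semismooth Newton steps take a bounded number of rounds. The lower bound holds for linear programs started at the origin, and for semidefinite relaxations of frequency assignment problems with a prescribed starting point. The instances have size polynomial in $k$. For methods that work with $n\times n$ matrices, the linear programs need only $n=O(k^3)$ variables. For the $\vartheta$-function, the $\vartheta_+$-function and relaxations of binary integer quadratic problems, we prove that the relative error is $\Omega(1/k^2)$. We do not claim that this last bound is tight.

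## 1 Introduction

We write $\mathcal S^n_+$ for the cone of positive semidefinite matrices of order $n$, $\mathbf 1$ for the vector of ones, and $\|\cdot\|$ for the Euclidean or Frobenius norm. Consider the problem

$$\mathrm{val}:=\min\{\langle c,x\rangle : x\in\mathcal M_1\cap\mathcal M_2\},\tag{1}$$

where $\mathcal M_1$ and $\mathcal M_2$ are closed convex sets with easily computable projections. Monteiro, Ortiz and Svaiter [12] observed that four classes of graph-related semidefinite programs (SDPs) have this form. They are the relaxations of frequency assignment problems (FAPs) and of binary integer quadratic (BIQ) problems, and the SDPs defining $\vartheta$ and $\vartheta_+$. Their block-decomposition (BD) method has an $O(1/k)$ ergodic rate that does not depend on the dimension. In their experiments it outperforms both the alternating direction method of [19] and the semismooth Newton method of [21].

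In these problems one block is spectral, the other is essentially entrywise, and both are known explicitly. A method can therefore do much more than project. It can apply any function to the eigenvalues or to the entries of a matrix, and it can solve Newton systems. It is natural to ask whether these operations can improve the $O(1/k)$ rate.

The lower bounds known to us do not answer this question. The instances of Nemirovsky [15] and of Ouyang and Xu [16] are quadratic, and their difficulty comes from forbidding linear solves. Woodworth and Srebro [20] allow proximal steps, but keep the functions hidden behind an oracle. Todd and Ye [18] prove an $\Omega(n^{1/3})$ iteration bound for a family of long-step interior-point methods. The larger bounds of [5, 1] concern methods that follow a central path. Mulmuley [14] treats a general algebraic model of parallel computation, but for exact solutions.

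This paper answers the question negatively for methods that treat the indices symmetrically. We construct two explicit instances whose optimal values differ by $\Omega(D_1D_2/k)$, and on which every such method computes the same scalars for $k$ rounds. This remains true if each round may solve linear systems whose unknowns are tensors of any fixed order. No span condition, search direction or neighborhood of a path is assumed.

The technique has its roots in finite model theory. Twisted parity systems go back to Cai, Fürer and Immerman [2]. The closest earlier work is that of Lichter, Ponomarenko and Schweitzer [11]. Their walk refinement corresponds to our methods of order one, and they show that it needs linearly many rounds on the graphs of Fürer [9]. Dawar and Ferreira Santos [4] prove a related limitation of reachability-type recursion on tuples. Qian and Morris [17] study which Weisfeiler–Leman-type architectures can represent SDP solutions. We also borrow the treatment of short parity derivations from [10], the idea of pebbling from [3], the local-codeword relaxation from [8] and the conflict graph from [7].

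We add two ingredients. The first is a parity system that linear algebra of fixed order penetrates by only a bounded number of layers per round. The second is a gadget under which errors grow by a factor of only $1+1/\ell$ in each of the $\ell$ layers. This keeps the dual solution small and makes the bound tight.

Section 2 defines symmetric methods and states the results. Section 3 constructs the parity systems and proves that they cannot be told apart. Section 4 treats linear programs, and Section 5 treats the four classes of graph-related SDPs. Section 6 discusses what remains open.

## 2 The symmetric framework and the main results

This section describes the methods under consideration, recalls the guarantee of the BD method, and states the lower bounds.

An *input* is a finite list of real matrices indexed by $I\times I$, for a finite set $I$. The list includes the identity, and vectors are given as diagonal matrices. For an integer $r\ge1$, a *table* is a function $A:I^{2r}\to\mathbb R$. We also view it as a matrix with rows and columns indexed by $I^r$.

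**Symmetric framework of order $r$:**

0) for each input matrix $D$, create the table $i\mapsto D(i_1,i_2)$;

1) any finite number of times, choose tables $A_1,\dots,A_p$, maps $\pi_1,\dots,\pi_p$ of $\{1,\dots,2r\}$ into itself and a function $\varphi:\mathbb R^p\to\mathbb R$, and create the table
$$i\mapsto\varphi\big(A_1(i\circ\pi_1),\dots,A_p(i\circ\pi_p)\big);$$

2) any finite number of times, create a linear combination or the matrix product of two tables;

3) stop, or go to step 1.

**end**

One pass through steps 1 and 2 is a *round*. The method may read the trace of any table at any time. Its choices and its output numbers are arbitrary functions of $|I|$, the traces read so far, and random bits.

We make three remarks about the scope of the framework.

First, the traces of the powers of a symmetric table determine its spectrum. By polynomial interpolation, step 2 can therefore compute any spectral function of the table. Examples are the projection onto the semidefinite cone, the exponential and the pseudoinverse.

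Second, consider a linear program whose equality constraints are given by an orthogonal projector $\Pi$. An interior-point step projects onto the range of $S\Pi$, for a positive diagonal $S$. This projector is a spectral function of $S\Pi S$, so the step takes $O(1)$ rounds of order one.

Third, an operator $H\mapsto PHQ$ on matrices is the table $P_{i_1i_3}Q_{i_4i_2}$ of order two, and an entrywise mask is a diagonal table. The usual generalized Jacobian at $X$ of the projection onto $\mathcal S^n_+$ is a polynomial in $X\otimes I$ and $I\otimes X$. Hence an exact interior-point or semismooth Newton step for the four SDP classes takes $O(1)$ rounds of order two.

The framework excludes operations that break ties between indices, such as pivoting rules, coordinate sampling and random starting matrices.

Two inputs on the same index set are *$(r,k)$-equivalent* if every method of order $r$, for every value of its random bits, reads the same traces on both during its first $k$ rounds. Any estimate of val made in $k$ rounds then errs, on one of the two inputs, by at least half the difference of their optimal values. For randomized methods this holds in expectation.

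A *primal-dual solution* of (1) is a pair $(x^*,y^*)$ with $-c-y^*\in N_{\mathcal M_1}(x^*)$ and $y^*\in N_{\mathcal M_2}(x^*)$, where $N$ denotes the normal cone. A *$(D_1,D_2)$-instance* is a problem (1) with a starting point $(x_0,y_0)$ such that some primal-dual solution satisfies
$$\|x^*-x_0\|\le D_1,\qquad \|y^*-y_0\|\le D_2.$$
The following upper bound is a consequence of [12].

**Proposition 2.1.** *On a $(D_1,D_2)$-instance, $k$ iterations of Algorithm 1 of [12], with $\theta=D_1^2/D_2^2$ and $\sigma=\sigma_1=1/2$, yield an estimate of $\mathrm{val}$ with error $O(D_1D_2/k)$.*

*Proof.* Theorem 4.5 of [12] provides averages $x,y$ of the iterates, residuals $r_1,r_2$ and scalars $\varepsilon_1,\varepsilon_2\ge0$ with
$$r_1-c-y\in\partial_{\varepsilon_1}\delta_{\mathcal M_1}(x),\qquad y\in\partial_{\varepsilon_2}\delta_{\mathcal M_2}(x+r_2),$$
$$\|r_1\|=O(D_2/k),\qquad\|r_2\|=O(D_1/k),\qquad\varepsilon_1+\varepsilon_2=O(D_1D_2/k).$$
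Here $\delta_{\mathcal M}$ is the indicator function. In the scaled norm, the primal-dual iterates satisfy the standard inequality
$$\|z_j-z^*\|^2+(1-\sigma^2)\|\tilde z_j-z_{j-1}\|^2\le\|z_{j-1}-z^*\|^2$$
of [13]. It gives $\|x-x^*\|=O(D_1)$ and $\|y-y^*\|=O(D_2)$.

Put $\nu=\langle c,x\rangle-\langle y,r_2\rangle$. Testing the two inclusions at $x^*$ gives $\mathrm{val}\ge\nu-\langle r_1,x-x^*\rangle-\varepsilon_1-\varepsilon_2$. Testing the optimality conditions at $x$ and $x+r_2$ gives $\mathrm{val}\le\nu+\langle y-y^*,r_2\rangle$. □

We prove matching lower bounds for two classes. On both, an iteration of the BD method takes $O(1)$ rounds of order one. The first class consists of the linear programs

$$\min\{c^Tx: x\ge0,\ \Pi(x-\bar x)=0\},\tag{2}$$

where $\Pi$ is an orthogonal projector and $\mathcal M_1$ is the orthant. The input is $(c,\Pi,\bar x)$.

**Theorem 2.2.** *For all $r,k\ge1$ there are $D_1,D_2>0$ and two strictly feasible, $(r,k)$-equivalent $(D_1,D_2)$-instances of (2), with $(x_0,y_0)=(0,0)$, whose optimal values differ by at least*
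$$\frac{D_1D_2}{1200\,rk}.$$
*They have $(2rk)^{O(r^3)}$ variables, and $O(k^3)$ variables if $r=1$.*

The same bound applies to the usual measures of infeasibility and duality gap.

**Corollary 2.3.** *Suppose that a method of order $r$ always produces, within $k-1$ rounds, tables holding vectors $x\ge0$, $s\ge0$ and $y\in\operatorname{range}\Pi$. Then, on both instances of Theorem 2.2,*
$$D_2\|\Pi(x-\bar x)\|+D_1\|c+y-s\|+(c^Tx+y^T\bar x)\ \ge\ \frac{D_1D_2}{1200\,rk}.$$

*Proof.* On either instance, the optimality conditions give
$$-y^T\bar x-D_1\|c+y-s\|\ \le\ \mathrm{val}\ \le\ c^Tx+D_2\|\Pi(x-\bar x)\|.$$
Both ends of this interval can be read in one more round. The interval is therefore the same for the two instances, and it contains both optimal values. □

The second class is the FAP relaxation (62) of [12] on a complete graph with no equality-constrained edges:

$$\min\Big\{\langle c,X\rangle: X\succeq0,\ \operatorname{diag}X=\mathbf 1,\ X_{ij}\ge-\tfrac1{\kappa-1}\Big\},\qquad c=\tfrac{\kappa-1}{2\kappa}W+\tfrac1{2\kappa}\operatorname{Diag}(W\mathbf 1).\tag{3}$$

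Here $W$ is the weight matrix and $\mathcal M_1$ is the semidefinite cone. The input is $(c,x_0,y_0)$.

**Theorem 2.4.** *For all $r,k\ge1$ there are $D_1,D_2>0$, an integer $\kappa$ and two $(r,k)$-equivalent $(D_1,D_2)$-instances of (3) whose optimal values differ by at least $D_1D_2/(40000\,rk)$. They have nonnegative weights and $(2rk)^{O(r^3)}$ vertices. In both, $x_0$ is feasible and $y_0$ is diagonal.*

The other three classes of [12] are
$$\vartheta(G)=\max\{\mathbf 1^TX\mathbf 1: X\succeq0,\ \operatorname{tr}X=1,\ X_{ij}=0\text{ for } ij\in E(G)\},$$
its variant $\vartheta_+(G)$ with the additional constraint $X\ge0$, and
$$\mathrm{biq}(Q)=\min\{\langle Q,Z\rangle: Z\succeq zz^T,\ \operatorname{diag}Z=z,\ Z\ge0\}.$$
The input is the adjacency matrix of $G$, or the matrix $Q$.

**Theorem 2.5.** *Let $r,k\ge1$, and let $f$ be $\vartheta$, $\vartheta_+$ or $-\mathrm{biq}$. There are $N>0$ and two $(r,k)$-equivalent inputs of order $(2rk)^{O(r^3)}$ such that $f\ge N$ on the first and $f\le(1-10^{-6}(rk)^{-2})N$ on the second.*

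## 3 Layered parity systems

In this section we construct the system that underlies all our instances, and prove the equivalence of two of its right-hand sides.

### 3.1 The construction

Fix $r,k\ge1$. Let $\ell+1$ be the power of two in $(64rk,128rk]$, and define $d$ by $2^d=2\ell+2$. Put
$$\Omega=\mathbb F_2\times\mathbb F_2^d,\qquad m=|\Omega|=4\ell+4.$$

We use a simple graph with vertex set $V=V_1\cup\dots\cup V_\ell$ and edge set $E=E_1\cup\dots\cup E_{\ell-1}$. Every layer $V_i$ has $w$ vertices. Every $E_i$ is a disjoint union of $2\ell+1$ perfect matchings between $V_i$ and $V_{i+1}$, labelled by the nonzero vectors $\beta\in\mathbb F_2^d$.

If $r=1$, each layer is a copy of $\mathbb F_2^d$, and the matching labelled $\beta$ joins $u$ to $u+\beta$. Thus $w=2\ell+2$.

If $r\ge2$, we require girth greater than $100r^3$. By [6], for all $\Delta,g\ge3$ there is a $\Delta$-regular graph of girth at least $g$ with at most $4\Delta^g$ vertices. Take $\Delta=4\ell+2$ and $g=100r^3+1$. Pass to the bipartite double cover and split its edges into $\Delta$ perfect matchings. Let the layers be alternating copies of its two sides. Use half of the matchings for odd $i$ and the other half for even $i$. A cycle of the layered graph projects to a closed non-backtracking walk, so the girth is at least $g$. Here $w=(2rk)^{O(r^3)}$.

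For an edge $e=uv$ with label $\beta$, where $u\in V_i$ and $v\in V_{i+1}$, define its *ports*
$$\alpha_{u,e}=(0,\beta),\qquad\alpha_{v,e}=(1,\beta).$$
The ports at any vertex are distinct and nonzero. For $t\in\Omega^V$, define $\delta t\in\mathbb F_2^E$ by
$$(\delta t)_e=\alpha_{u,e}\cdot t_u+\alpha_{v,e}\cdot t_v.$$
Our instances encode the parity system $\delta t=b$ for a right-hand side $b\in\mathbb F_2^E$.

The *depth* of an edge in $E_i$ is $\min\{i,\ell-i\}$. Adjacent edges have depths that differ by at most one. We call the vertices of $V^\circ=V_2\cup\dots\cup V_{\ell-1}$ *interior*.

Fix a nonzero $\tau_0\in\mathbb F_2^d$. Let $t^*_v=(0,\tau_0)$ on the layers $i>(\ell-1)/2$, and $t^*_v=0$ on the others. Then
$$b^*:=\delta t^*$$
is supported on $E_{(\ell-1)/2}$. These edges have depth greater than $31rk$.

We consider index sets $I=I_0\cup(J\times V^\circ\times\Omega)$, where $I_0$ and $J$ are finite. The index $(a,v,\omega)$ *lies over* $v$, and indices in $I_0$ lie over no vertex. Any $t\in\Omega^V$ supported on $V^\circ$ permutes $I$: it fixes $I_0$ and sends $(a,v,\omega)$ to $(a,v,\omega+t_v)$.

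A family of inputs indexed by $b\in\mathbb F_2^E$ is *admissible* if each of its matrices $D^b$ satisfies:

A.1) $D^{b+\delta t}(ti,tj)=D^b(i,j)$ for every $t$ supported on $V^\circ$;

A.2) $D^b(i,j)$ depends only on those $b_e$ for which $e$ has depth one or joins the vertices under $i$ and $j$.

**Theorem 3.1.** *In an admissible family, the inputs for $b=0$ and $b=b^*$ are $(r,k)$-equivalent.*

The proof tracks which coordinates of $b$ can influence an entry of a table. We show that, apart from edges close to the indices of that entry, these coordinates gain only $O(r)$ in depth per round.

### 3.2 Two combinatorial lemmas

Put $R=2r$, and identify subsets of $E$ with vectors in $\mathbb F_2^E$. For $z\subseteq E$, let
$$\partial z(v)=\sum_{e\in z,\ e\ni v}\alpha_{v,e}.$$
Call $v$ a *defect* of $z$ if $\partial z(v)\neq0$. Since the ports at $v$ are distinct and nonzero,

$$\text{every vertex of degree one or two in } z \text{ is a defect of } z.\tag{4}$$

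For $T\subseteq V^\circ$ with $|T|\le R$, we define a subspace $Z(T)$ of $\mathbb F_2^E$. If $r=1$, it is spanned by the edge joining the two vertices of $T$, and is zero when there is no such edge. If $r\ge2$, let
$$Z(T)=\{z: |z|\le2R,\ \text{all defects of } z\text{ lie in }T\}.$$
To see that this is a subspace, note that a sum of two members has at most $4R$ edges, so it is a forest. By (4), at most $R$ of its vertices have degree one or two. Hence fewer than $R$ have larger degree, and the sum has at most $2R$ edges. In both cases $Z(\emptyset)=\{0\}$.

For $h\ge1$, let $Y_h(T)$ be the span of $Z(T)$ and all edges of depth at most $h$. It increases with both $h$ and $T$. The next two lemmas concern the case $r\ge2$.

**Lemma 3.2.** *Suppose that $z$ has at most $2R$ edges of depth greater than $h\ge1$, and that its interior defects lie in $T$. Then $z\in Y_{h+2R}(T)$.*

*Proof.* Let $z'$ be the union of the components of $z$ that contain an edge of depth greater than $h+2R$. Such a component has no edge of depth at most $h$, since it would otherwise contain edges of all the depths $h+1,\dots,h+2R+1$. So $|z'|\le2R$ and all vertices of $z'$ are interior. The defects of $z'$ are defects of $z$, and hence $z'\in Z(T)$. □

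Let $u$ be an end of an edge $e$, and let $0\le p\le5R$. The *branch* $\mathcal B_p(e,u)$ is the set of vertices reached from $u$ by paths of length at most $2p$ that avoid $e$. By the girth condition, these paths form a tree rooted at $u$.

**Lemma 3.3.** *Let $z_0,\dots,z_q$ be edge sets such that consecutive ones differ in at most one edge. Suppose that each has at most $p$ defects in $\mathcal B_p(e,u)$, and that $z_0$ and $z_q$ have none there. Then $e\notin z_0+z_q$.*

*Proof.* We use induction on $p$. If $p=0$, no step can add or remove $e$, because this would create a defect at $u$.

Let $p\ge1$ and $\mathcal B=\mathcal B_p(e,u)$. For every edge $f$ from a child of $u$ to a grandchild $u_f$, put $\mathcal B_f=\mathcal B_{p-1}(f,u_f)$. These subsets of $\mathcal B$ are pairwise disjoint and contain neither $u$ nor its children.

Call a time $j$ *concentrated* if the defects of $z_j$ in $\mathcal B$ all lie in a single $\mathcal B_f$. The times $0$ and $q$ are concentrated. It therefore suffices to show that $e\notin z_j+z_{j'}$ for consecutive concentrated times $j<j'$.

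Let $f_1$ and $f_2$ witness these two times, and let $f\ne f_1,f_2$. At times $j$ and $j'$ there is no defect in $\mathcal B_f$. At each time in between, some defect in $\mathcal B$ lies outside $\mathcal B_f$, so at most $p-1$ lie inside. By induction, $f\notin z_j+z_{j'}$. Thus $z_j+z_{j'}$ contains at most two of the edges $f$.

On the other hand, $z_j+z_{j'}$ has no defect at $u$ or at a child of $u$. If it contained $e$, then by (4) it would contain two edges from $u$ to children, and two further edges at each of these children. This gives four of the edges $f$, a contradiction. □

### 3.3 Locality of tables

A family of tables $(A^b)$ is *$h$-local* if it has the following two properties:

- $A^{b+\delta t}(ti)=A^b(i)$ for all $t$ supported on $V^\circ$ and all $i\in I^{R}$;
- for each $i\in I^{R}$, the Fourier transform of $b\mapsto A^b(i)$ is supported on $Y_h(T)$, where $T$ is the set of vertices under $i$.

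The tables created in step 0 from an admissible family are $1$-local.

**Lemma 3.4.** *The following statements hold:*

*a) step 1 and linear combinations preserve $h$-locality;*

*b) a product of any number of $h$-local families is $(h+12R+2)$-local;*

*c) the trace of an $h$-local family depends only on the $b_e$ with $e$ of depth at most $h+2R$.*

*Proof.* All the operations commute with permutations of $I$, so only the Fourier supports need attention.

a) A function has Fourier support in a subspace $Y$ exactly when it is invariant under translation by $Y^\perp$. Any function of such functions has the same invariance. Statement a) follows, because $Y_h(T)$ increases with $T$.

For b) and c) we change basis. An orthonormal basis of $\mathbb R^I$ consists of the unit vectors on $I_0$ and, on each set $\{a\}\times\{v\}\times\Omega$, the characters $m^{-1/2}(-1)^{\phi\cdot\omega}$ with $\phi\in\Omega$. The $r$-tuples $\Phi$ of these vectors index an orthonormal basis of $\mathbb R^{I^r}$. Let $V(\Phi)$ be the set of vertices under $\Phi$. For $v\in V^\circ$, let $\Phi[v]$ be the sum of the frequencies $\phi$ of the members of $\Phi$ that lie over $v$.

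Let $\hat A(\Phi,\Psi,z)$ be the coefficient of $(-1)^{z\cdot b}$ in the $(\Phi,\Psi)$ entry of $A^b$. We have $z\cdot\delta t=\sum_v\partial z(v)\cdot t_v$. So if $A$ is $h$-local and $\hat A(\Phi,\Psi,z)\ne0$, then

$$z\in Y_h\big(V(\Phi)\cup V(\Psi)\big),\qquad \partial z(v)=\Phi[v]+\Psi[v]\quad\forall v\in V^\circ.\tag{5}$$

c) The trace involves only entries with $\Phi=\Psi$, so $z$ has no interior defect. For $r\ge2$, apply Lemma 3.2 with $T=\emptyset$. For $r=1$ we already have $Z(V(\Phi))=\{0\}$.

b) Suppose that a product of $q$ factors has a nonzero coefficient at $(\Phi_0,\Phi_q,z)$. Then there are $\Phi_1,\dots,\Phi_{q-1}$ and a decomposition $z=z_1+\dots+z_q$ such that every $(\Phi_{j-1},\Phi_j,z_j)$ satisfies (5). Put $T=V(\Phi_0)\cup V(\Phi_q)$. We must show that $z\in Y_{h+12R+2}(T)$.

*The case $r=1$.* Let $e=uv\in z$ have depth greater than $h+1$. All edges at $u$ and $v$ then have depth greater than $h$. Say that $\Phi_j$ *belongs to* $e$ if it lies over $u$ with frequency $\alpha_{u,e}$, or over $v$ with frequency $\alpha_{v,e}$.

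If $e\in z_j$, then (5) shows that $\Phi_{j-1}$ and $\Phi_j$ belong to $e$ and lie over opposite ends. Conversely, suppose that one of $\Phi_{j-1},\Phi_j$ belongs to $e$, say over $u$. If the other also lies over $u$, then $z_j$ has no edge at $u$, and the two frequencies agree. If it does not, then $\partial z_j(u)=\alpha_{u,e}$. Since $z_j$ has at most one edge at $u$, this forces $e\in z_j$.

Hence all the $\Phi_j$ belong to $e$, and the end changes exactly when $e\in z_j$. This happens an odd number of times, so $T=\{u,v\}$. Therefore $z\in Y_{h+1}(T)$.

*The case $r\ge2$.* By (5), the interior defects of the partial sum $z_1+\dots+z_j$ lie in $V(\Phi_0)\cup V(\Phi_j)$. There are at most $R$ of them.

Delete all edges of depth at most $h$ from these partial sums. This does not change $\partial$ at the vertices that meet no deleted depth, and all such vertices are interior. Consecutive sums now differ in at most $2R$ edges. Changing these edges one at a time gives a sequence that starts at $\emptyset$ and always has at most $5R$ defects among those vertices.

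Let $e\in z$ have depth greater than $h+10R+1$, and let $u$ be either end of $e$. No vertex of $\mathcal B_{5R}(e,u)$ meets an edge of depth at most $h$. By Lemma 3.3, this branch must contain a defect of $z$, and hence a vertex of $T$. As this holds at both ends, $e$ lies on a path of length at most $20R+1$ between two vertices of $T$.

Let $\Sigma$ be the union of all such paths. By the girth condition, each pair in $T$ is joined by at most one of them. Thus $\Sigma$ has at most $\binom R2(20R+1)<100r^3$ edges. It is therefore a forest, and its leaves lie in $T$. At most $2R$ vertices lie in $T$ or have degree at least three in $\Sigma$.

Now take an edge of $z$ of depth greater than $h+10R+2$. All edges of $z$ at its ends lie in $\Sigma$. By (4), both ends are among the $2R$ vertices just counted. Since $\Sigma$ is a forest, there are at most $2R$ such edges. Lemma 3.2 completes the proof. □

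*Proof of Theorem 3.1.* Fix a method and its random bits, and record the operations of its first $k$ rounds on the input $b=0$. Apply this fixed list of operations to every input of the family.

Each table created in step 2 is a linear combination of products of tables that were present when that step began. By Lemma 3.4, all the resulting families are $(1+(24r+2)k)$-local. Their traces thus depend only on edges of depth at most
$$1+(24r+2)k+4r\le31rk.$$
The vector $b^*$ vanishes on these edges, so the recorded operations give the same traces for $b^*$ as for $0$. By induction along the list, the method run on $b^*$ makes the recorded choices and reads the same traces. □

## 4 The lower bound for linear programs

This section proves Theorem 2.2 by exhibiting primal-dual solutions for a relaxation of the parity system.

We start with the gadget. For $\omega=(a,\tau)\in\Omega$, let $o(\omega)$ be $1$ if $\tau\ne0$ and $0$ otherwise. Exactly $(\ell+1)o(\omega)$ nonzero vectors $\beta$ satisfy $(0,\beta)\cdot\omega=1$. Let $\iota(\omega)$ be the number of nonzero $\beta$ with $(1,\beta)\cdot\omega=1$, and put $\psi=\iota/\ell-o$. The values are as follows.

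| $\omega$ | $(0,0)$ | $(1,0)$ | $(0,\tau),\ \tau\ne0$ | $(1,\tau),\ \tau\neq0$ |
|---|---|---|---|---|
| $\iota$ | $0$ | $2\ell+1$ | $\ell+1$ | $\ell$ |
| $\psi$ | $0$ | $2+1/\ell$ | $1/\ell$ | $0$ |

Since $\ell\ge64$, we obtain

$$\psi\ge0,\qquad\|\psi\|^2\le5,\qquad\|\psi+o-\mathbf 1\|^2\le5,\qquad\|o\|^2=4\ell+2.\tag{6}$$

Put $\mu=1+1/\ell$, so that $\mu^\ell<3$. Let $N=\ell w$ and $n=mN$.

The linear program has $n$ variables $x_{v,\omega}$, for $v\in V$ and $\omega\in\Omega$. Let $\chi_{v,\alpha}$ be the vector with entries $(-1)^{\alpha\cdot\omega}$ on the block of $v$ and zeros elsewhere. The constraints are $x\ge0$ and

$$\chi_{v,0}^Tx=1\quad(v\in V),\qquad\big(\chi_{u,\alpha_{u,e}}-(-1)^{b_e}\chi_{v,\alpha_{v,e}}\big)^Tx=0\quad(e=uv\in E).\tag{7}$$

The point $\bar x=\mathbf 1/m$ is strictly feasible. The constraint vectors in (7) are mutually orthogonal, so the projector $\Pi^b$ onto their span is the sum of their rank-one projectors. Note that $\Pi^b\mathbf 1=\mathbf 1$. The cost vector $g$ equals $3o$ on each block of $V_1$, equals $o$ on each block of $V_\ell$, and vanishes elsewhere. By (6), $\|g\|\le7\sqrt N$.

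Let $I_0$ consist of the variables of the first and last layers. The description of $\Pi^b$ as a sum shows that the family $(g,\Pi^b,\bar x)$ is admissible.

**Lemma 4.1.** *The optimal value is $0$ for $b=0$ and $w$ for $b=b^*$. In both cases there is a primal-dual solution with $\|x^*\|=\sqrt N$ and $\|y^*\|\le9\sqrt N$.*

*Proof.* Let $x^*$ put unit mass on $\omega=0$ in every block. For $b=0$ it is feasible, $g\ge0$ and $g^Tx^*=0$. So we may take $y^*=0$.

For $b=b^*$, rename each variable $(v,\omega+t^*_v)$ as $(v,\omega)$. The constraints become those for $b=0$. The cost becomes a vector $g'$ that differs from $g$ only on $V_\ell$, where each block is the indicator of $\tau\ne\tau_0$.

Suppose that $x$ satisfies (7) with $b=0$, and put $O_i=\sum_{v\in V_i}o^Tx_v$. For each edge, its two ends give the same mass to the event that the inner product of $\omega$ with the port equals one. Summing over $E_{i-1}$ yields $\sum_{v\in V_i}\iota^Tx_v=(\ell+1)O_{i-1}$. Hence

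$$\sum_{v\in V_i}\psi^Tx_v=\mu O_{i-1}-O_i,\qquad i=2,\dots,\ell.\tag{8}$$

Define $y^*$ block by block:
$$y^*_v=\begin{cases}-\mu^{\ell-1}o,& v\in V_1,\\ \mu^{\ell-i}\psi,& v\in V_i,\ 1<i<\ell,\\ \psi+o-\mathbf 1,&v\in V_\ell.\end{cases}$$
By (8), the sum $\langle y^*,x\rangle$ telescopes to $-w$ on the whole affine space. So $y^*$ is normal to that space. The vector $g'+y^*$ is nonnegative and vanishes at every $(v,0)$. Thus $(x^*,y^*)$ is a primal-dual solution, with value $w$. Finally, (6) gives
$$\|y^*\|^2\le9w\big(4\ell+2+5(\ell-1)\big)\le81N.\qquad\square$$

*Proof of Theorem 2.2.* Take $D_1=\sqrt N$ and $D_2=9\sqrt N$. The two instances are $(r,k)$-equivalent by Theorem 3.1. Their values differ by $w=D_1D_2/(9\ell)$, and $\ell\le128rk$. If $r=1$, then $n=8\ell(\ell+1)^2=O(k^3)$. □

We make one observation about the case $r=1$. The primal point $\bar x$ and the dual slack $g+\mathbf 1$ are strictly feasible, and their duality gap is at most $2N=2\ell w$. By the argument of Corollary 2.3, no feasible pair computed in $k-1$ rounds has a gap below $w$. So every interior-point method that uses $O(1)$ rounds of order one per iteration needs $\Omega(n^{1/3})$ iterations to reduce this gap by a factor $3\ell=O(n^{1/3})$, whatever its search directions and stepsizes are.

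## 5 Specialization to graph-related SDPs

In this section we transfer the construction to the four problem classes of [12].

### 5.1 Frequency assignment problems

We first replace the equality constraints by a penalty. Let $b\in\{0,b^*\}$, $\Pi=\Pi^b$ and $\rho=81n$. Let $\xi$ minimize
$$q(\xi)=g^T\xi+\tfrac\rho2\|\Pi(\xi-\bar x)\|^2$$
over the orthant, on which $q$ is coercive. Put $\eta=\rho\Pi(\xi-\bar x)$ and $s=g+\eta$. Then $s\ge0$ and $s^T\xi=0$.

**Lemma 5.1.** *Let $\mathrm{val}$ be the optimal value in Lemma 4.1. Then*
$$\mathrm{val}-\tfrac12\le q(\xi)\le\mathrm{val},\qquad \xi\in[0,2]^n,\qquad\|\xi\|\le2\sqrt N,\qquad\|s\|\le16\sqrt N.$$

*Proof.* Let $(x^*,y^*)$ be as in Lemma 4.1. Complementarity gives
$$0\ge(s-g-y^*)^T(\xi-x^*)=(\eta-y^*)^T\eta/\rho.$$
Hence $\|\eta\|\le\|y^*\|\le9\sqrt N$, which proves the bound on $s$. The sum of each block of $\xi$ differs from one by at most $\sqrt m\|\eta\|/\rho<1$. This proves the bounds on $\xi$.

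Clearly $q(\xi)\le q(x^*)=\mathrm{val}$. Moreover, $g^T\xi\ge-\langle y^*,\xi\rangle=\mathrm{val}-\langle y^*,\eta\rangle/\rho$. Therefore $q(\xi)\ge\mathrm{val}-\|y^*\|^2/(2\rho)\ge\mathrm{val}-\frac12$. □

*Proof of Theorem 2.4.* Let $\kappa=n+1$. The vertices are a vertex $0$ and disjoint groups $K_1,\dots,K_{n+1}$ of $\kappa$ vertices each. The first $n$ groups correspond to the variables of the linear program.

Let $u$ be the unit vector of vertex $0$. Let $F$ be the matrix with columns $u+\frac n\kappa\mathbf 1_{K_j}$, for $j=1,\dots,n$. Let $p$ be the vector equal to $2n$ on $K_{n+1}$ and to $1$ elsewhere. Writing $\operatorname{sym}A=(A+A^T)/2$, define for every $b$
$$C=\tfrac\rho2(F-u\bar x^T)\Pi^b(F-u\bar x^T)^T+\operatorname{sym}(Fgu^T)+\Lambda pp^T.$$
Choose $\Lambda>0$, independent of $b$, so large that all entries of $C$ are positive. Put $W_{ii}=0$ and $W_{ij}=2\kappa C_{ij}/n$ for $i\neq j$. The matrix $c$ in (3) then agrees with $C$ off the diagonal. We take the diagonal matrix $y_0=C-c$ as the dual starting point.

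For $\zeta\in[0,2]^{n+1}$, let $a(\zeta)$ be the vector equal to $1$ at vertex $0$ and to $a_j=(\zeta_j-1)/n$ on $K_j$. Let $S_j$ be the matrix supported on $K_j\times K_j$ with diagonal entries $1$ and off-diagonal entries $-1/n$. It is positive semidefinite and annihilates vectors that are constant on $K_j$. The matrix
$$X(\zeta)=a(\zeta)a(\zeta)^T+\sum_{j=1}^{n+1}(1-a_j^2)S_j$$
is feasible for (3), because $|a_j|\le1/n$. We take $x_0=X(0)$.

*Admissibility.* Let $I_0$ contain vertex $0$, the group $K_{n+1}$, and the groups of the first and last layers. Let $J$ enumerate the members of a group. Condition A.1 is inherited from $\Pi^b$. Since $\Pi^b\mathbf 1=\mathbf 1$ and the diagonal of $\Pi^b$ is independent of $b$, the same independence holds for row $0$, the row sums and the diagonal of $C$. Every other entry of $C$ depends on $b$ through at most the corresponding entry of $\Pi^b$. So $(c,x_0,y_0)$ is admissible, and $y_0$ does not depend on $b$.

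*A primal-dual solution.* Let $b\in\{0,b^*\}$ and $\zeta=(\xi,\zeta_{n+1})$. Since $|1+\kappa\sum_{j\le n}a_j|\le2\kappa$, we can choose $\zeta_{n+1}\in[0,2]$ so that
$$p^Ta(\zeta)=1+\kappa\sum_{j\le n}a_j+2\kappa(\zeta_{n+1}-1)=0.$$
Put $a=a(\zeta)$, $X=X(\zeta)$ and $U=(F-u\xi^T)\Pi$. We have $Xu=a$ and $XF=a\xi^T$. Hence $XU=0$, and also $Xp=0$.

Next, $(F-u\bar x^T)\Pi=U+u\eta^T/\rho$. From $s^T\xi=0$ we get $U\eta=F(s-g)+(g^T\xi)u$. Substituting into the definition of $C$ gives

$$C+\hat y=\tfrac\rho2UU^T+\Lambda pp^T,\qquad\text{where }\ \hat y:=-\operatorname{sym}(Fsu^T)-q(\xi)uu^T.\tag{9}$$

Thus $C+\hat y$ is positive semidefinite and orthogonal to $X$.

The off-diagonal entries of $\hat y$ vanish except between vertex $0$ and a group $K_j$ with $j\le n$, where they equal $-ns_j/(2\kappa)\le0$. If $s_j>0$, then $\xi_j=0$, and the corresponding entries of $X$ equal their lower bound $-1/n$. Since the diagonal is fixed on $\mathcal M_2$, it follows that $y_0+\hat y\in N_{\mathcal M_2}(X)$. So $(X,y_0+\hat y)$ is a primal-dual solution. By (9), the optimal value is $q(\xi)-\operatorname{tr}y_0$. By Lemmas 4.1 and 5.1, the two optimal values differ by at least $w/2$.

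*Distances.* We have $|\hat y_{00}|=\mathbf 1^Ts+q(\xi)\le17\sqrt{nN}$. Hence
$$\|\hat y\|^2=\hat y_{00}^2+\frac{n^2\|s\|^2}{2\kappa}\le(289+128)nN\le21^2nN.$$
The vector $\Delta=a-a(0)$ satisfies $\|\Delta\|^2=\kappa\|\zeta\|^2/n^2\le5N/n$. Both $a$ and $a(0)$ have norm at most $(1+\kappa^2/n^2)^{1/2}<1.45$, and $\|S_j\|^2\le2\kappa$. Therefore
$$\|X-x_0\|\le\big(2.9+2\sqrt2/n\big)\|\Delta\|\le7\sqrt{N/n}.$$

Take $D_1=7\sqrt{N/n}$ and $D_2=21\sqrt{nN}$. Then
$$\frac w2=\frac{D_1D_2}{294\,\ell}\ge\frac{D_1D_2}{40000\,rk},$$
and Theorem 3.1 completes the proof. □

### 5.2 Stable set and binary integer quadratic problems

*Proof of Theorem 2.5.* Let $G^b$ have the vertices $(v,\omega)$ for $v\in V^\circ$ and $\omega\in\Omega$, together with $(v,0)$ for $v\in V_1\cup V_\ell$. Two distinct vertices $(u,\omega)$ and $(v,\omega')$ are adjacent if $u=v$, or if $e=uv\in E$ and $\alpha_{u,e}\cdot\omega+\alpha_{v,e}\cdot\omega'\ne b_e$. The adjacency matrices $A^b$ form an admissible family.

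The $N$ vertices $(v,0)$ form a stable set in $G^0$. Hence $\vartheta(G^0)\ge\vartheta_+(G^0)\ge N$.

For $b=b^*$, rename the vertices as in Lemma 4.1. Adjacency is then given by the rule for $b=0$, but the vertices of the last layer carry $\omega=(0,\tau_0)$. Let $X$ be feasible for $\vartheta(G^{b^*})$, and write $NX$ as the Gram matrix of vectors $x_{v,\omega}$. Put
$$x_v=\sum_\omega x_{v,\omega},\qquad\hat x=\frac1N\sum_vx_v,\qquad\epsilon=\frac1N\sum_v\|x_v-\hat x\|^2.$$
Vectors with the same $v$ are orthogonal, so $\sum_v\|x_v\|^2=N$. Consequently $\|\hat x\|^2=1-\epsilon$ and $\mathbf 1^TX\mathbf 1=N(1-\epsilon)$.

Let $p_{v,e}$ be the sum of the $x_{v,\omega}$ with $\alpha_{v,e}\cdot\omega=1$. For $e=uv$, both $p_{u,e}$ and $p_{v,e}$ are orthogonal to both $x_u-p_{u,e}$ and $x_v-p_{v,e}$. Hence

$$\|p_{u,e}-p_{v,e}\|\le\|x_u-x_v\|.\tag{10}$$

Let $a_i$ and $a_i'$ be the root mean squares of $\|p_{v,e}\|$ over $e\in E_i$, taken at the ends in $V_i$ and in $V_{i+1}$, respectively. Let $\gamma_i$ be the root mean square of $\|x_v-\hat x\|$ over $V_i$. Then
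$$a_1=0,\qquad a_i'\le a_i+\gamma_i+\gamma_{i+1},\qquad a_{i+1}\le\sqrt\mu\,a_i'.$$
The second relation follows from (10). The third follows from $(\ell+1)o\le\mu\iota$, which is the inequality $\psi\ge0$. Together they give $a'_{\ell-1}\le2\sqrt3\sum_i\gamma_i$.

On the last layer, $p_{v,e}=x_v$ for $\iota(0,\tau_0)=\ell+1$ of the $2\ell+1$ edges at $v$. So $a'_{\ell-1}\ge(\|\hat x\|-\gamma_\ell)/\sqrt2$. Since $\sum_i\gamma_i^2=\ell\epsilon$, we obtain
$$\sqrt{1-\epsilon}\le(1+2\sqrt6)\sum_i\gamma_i\le6\ell\sqrt\epsilon.$$
Thus $\epsilon\ge1/(37\ell^2)$, and
$$\vartheta_+(G^{b^*})\le\vartheta(G^{b^*})\le N\Big(1-\frac1{37\ell^2}\Big).$$

For BIQ problems, take the admissible family $Q^b=\Lambda A^b-I$. The stable set above gives $-\mathrm{biq}(Q^0)\ge N$. The feasible set is compact, and $\langle A^{b^*},Z\rangle\ge0$ on it. So, as $\Lambda\to\infty$, the value $-\mathrm{biq}(Q^{b^*})$ tends to the maximum of $\operatorname{tr}Z$ over the feasible $Z$ that vanish on the edges of $G^{b^*}$.

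For such a $Z\neq0$, the matrix $Z/\operatorname{tr}Z$ is feasible for $\vartheta_+$. Its objective value is at least $(\mathbf 1^Tz)^2/\operatorname{tr}Z=\operatorname{tr}Z$. Hence $-\mathrm{biq}(Q^{b^*})\le N(1-1/(38\ell^2))$ for large $\Lambda$.

The theorem now follows from Theorem 3.1 and the inequality $38\ell^2\le10^6(rk)^2$. □

## 6 Concluding remarks

Proposition 2.1 and Theorems 2.2 and 2.4 show that, for every fixed order, the best dimension-free error in the optimal value after $k$ rounds is $\Theta(D_1D_2/k)$ on the classes (2) and (3). The BD method attains it with projections alone. A better guarantee must depend on the dimension or on further properties of the instance, or it must come from a method outside the framework.

The symmetry assumption is essential to the proofs. A method that may address indices by name can read $b$ from the data. Our bounds also count rounds and say nothing about the arithmetic cost of a round. The instances in Theorem 2.4 are dense and use a large $\kappa$.

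Two questions remain open. The first is whether $\Omega(D_1D_2/k)$ also holds for $\vartheta$, $\vartheta_+$ and BIQ relaxations, for which we have proved only Theorem 2.5. The second is whether the exponent $1/3$ of Section 4 can be raised to $1/2$, the exponent in the classical iteration bound for interior-point methods.
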